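# On Orthogonal Pairs in Complementary Polar Conical Sets

Claude

*Autonomous unpublished manuscript*

Witzgall extended Tucker's form of the duality theorem of linear programming to complementary polar conical sets, after adding a second orthogonality condition. We study the set $W$ of pairs satisfying Tucker's condition alone. For feasible data and a polyhedral reference cone, $W$ is nonempty and contractible as soon as one of the two conical sets has stable directions of infinity. Without this assumption, every nonpolyhedral cone, combined with linear constraints, produces the homotopy type of every finite complex. For general reference cones, stability does not imply that $W$ is connected, but a uniform version of it, imposed on both sides, implies trivial shape. Unless the conical sets are linear manifolds, the complement of $W$ in the set of all complementary vectors is always an open cell.

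Key words: Complementarity; contractibility; convex cones; duality; orthogonality; polarity.

## 1. Introduction

Let $C$ and $K$ be closed convex cones in the real space $R^n$. Write $C^p=\{Y\mid Y^TX\le 0\text{ for all }X\in C\}$ and $K^*=-K^p$. Following Witzgall [1], we call
$$F=P+C,\qquad G=Q+C^p$$
*complementary polar conical sets*. The triple $(F,G,K)$ is *feasible* if $F$ meets $K$ and $G$ meets $K^*$. Put
$$\Gamma=\{(U,V)\in K\times K^*\mid U^TV=0\},\qquad W=\Gamma\cap(F\times G).\tag{1}$$
The elements of $W$ will be called *orthogonal pairs*.

Tucker [2] stated the duality theorem of linear programming in these terms: if $C$ is a subspace and $K$ is the nonnegative orthant $R^n_\oplus$, then every feasible triple has an orthogonal pair. Witzgall asks for such pairs when $C$ is a cone. He remarks that they are typically not unique, and adds the requirement
$$(U-P)^T(V-Q)=0.\tag{2}$$
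Orthogonal pairs satisfying (2) are his *orthogonal solutions*. They are the optimal pairs of two dual conic programs without a gap, and they form a convex set.

A point $D\in C$ is *stable* in $C$ if $C+RD$ is closed. The *directions of infinity* of $F$ and $G$ are the elements of
$$D_F=C\cap K\cap Q^\perp,\qquad D_G=C^p\cap K^*\cap P^\perp .$$
The main result of [1] is

**THEOREM S:** *A feasible triple has an orthogonal solution if all points of $D_F$ are stable in $C$ and $K$, and all points of $D_G$ are stable in $C^p$ and $K^*$.*

Later duality theory has followed condition (2). We return to the question which preceded it: *what does the set $W$ look like?* It is usually not convex, and its topology appears not to have been studied. We find that it depends on stability in a different way than the existence of orthogonal solutions does. The nearest earlier results concern complementarity problems and efficient points, and are discussed in section 5.

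## 2. Propositions

For polyhedral $K$, and thus in Tucker's setting, half of the hypothesis of Theorem S is enough. We write $S^I$ for the relative interior of a convex set $S$.

**THEOREM O:** *Let $(F,G,K)$ be feasible and $K$ polyhedral. Suppose that all points of $D_F$ are stable in $C$, or that all points of $D_G$ are stable in $C^p$. Then $W$ is nonempty and contractible. The stability hypothesis holds, in particular, if $F^I$ meets $K$ or if $G^I$ meets $K^*$.*

Orthogonal solutions need not exist here. Take $K=R^3_\oplus$ and
$$C=\{(x,y,z)\mid x^2\le yz,\ y,z\ge0\},\qquad P=(-1,0,0),\qquad Q=(0,1,0).$$
The triple is feasible and $F^I$ meets $K$. But $Q^TU=y$ has no minimum on $F\cap K$, which excludes orthogonal solutions by (4) below.

For $K=R^n_\oplus$, call $J\subseteq\{1,\dots,n\}$ *admissible* if there is an orthogonal pair with $U$ vanishing outside $J$ and $V$ vanishing on $J$. Regard index sets as vertices of the $n$-cube.

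**COROLLARY:** *Under the hypotheses of Theorem O with $K=R^n_\oplus$, the faces of the cube all of whose vertices are admissible form a contractible complex. In particular, any two admissible sets are joined by a chain of admissible sets, changing one index at a time.*

If both sides are unstable, no restriction on the homotopy type remains, and any single nonpolyhedral cone shows this. Say that $C$ is *derived from* $C_0$ if $C=C_1\cap L^{-1}(C_0)$ with $C_1$ a polyhedral cone and $L$ a linear map.

**THEOREM A:** (a) *Let $C_0$ be any nonpolyhedral closed convex cone, and $\Delta$ any simplicial complex on $k$ vertices. There is a feasible triple with $K=R^{k+4}_\oplus$ and $C$ derived from $C_0$ for which $W$ is homotopy equivalent to $\Delta$.*

(b) *For every nonempty compact $X\subset R^k$ there is a feasible triple in $R^{k+6}$, with $K$ the product of a circular cone and an orthant, for which $W$ has a deformation retract homeomorphic to $X$.*

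For general $K$ we need a uniform kind of stability. Call $D\in C$ *firm* in $C$ if there is a constant $\kappa\ge 0$ such that
$$X+\kappa|X|D\in C\quad\text{for all }X\in C+RD .$$
Equivalently, $C$ and $C+RD$ coincide near $D$; local coincidence of this kind is studied in [3]. Firm points are stable, as one sees by passing to limits. All points of a polyhedral cone are firm, and so is every $D\in C\cap(-C)$.

A nonempty metric space has *trivial shape* if every continuous map from it to an absolute neighborhood retract (ANR) is homotopic to a constant. Such a space is connected. It is contractible if it is itself an ANR.

**THEOREM T:** *Let $(F,G,K)$ be feasible. If all points of $D_F$ are firm in $C$ and $K$, and all points of $D_G$ are firm in $C^p$ and $K^*$, then $W$ has trivial shape. Hence $W$ is connected, and it is contractible if $C$ and $K$ are semialgebraic.*

The hypothesis holds if $F^I$ meets $K^I$ and $G^I$ meets $(K^*)^I$. Indeed, $D_F$ and $D_G$ are then subspaces by the lemma in [1, sec. 2].

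The next theorem shows that no weaker condition on a direction in $K$ will do, once $K$ may be multiplied by an auxiliary cone. It also shows that trivial shape cannot be improved to contractibility.

**THEOREM R:** (a) *Let $D$ be a point of a closed convex cone $K_0$ which is not firm in $K_0$. There is a feasible triple with $K=K_0\times K_1$, $C$ polyhedral, $D_F=R_\oplus(D,0)$ and $D_G=\{0\}$, for which $W$ is nonempty and does not have trivial shape.*

(b) *There is a triple satisfying the hypotheses of Theorem S for which $W$ is disconnected.*

(c) *There is a feasible triple with $D_F=D_G=\{0\}$ for which $W$ is not path connected.*

We do not decide whether firmness in $C$ and $C^p$ is needed in the same sense.

## 3. Uniqueness

If $C$ is a subspace, then (2) is automatic and $W$ is convex. In all other cases Witzgall's remark on nonuniqueness has a precise form, which needs neither stability nor feasibility. Recall that $(U,V)\mapsto U-V$ maps $\Gamma$ homeomorphically onto $R^n$ (Moreau [4]).

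**THEOREM N:** *If $C$ is not a subspace, then $\Gamma\setminus W$ is homeomorphic to $R^n$. Consequently $W$ has no bounded component.*

Thus an orthogonal pair is then never unique, and never isolated. However complicated $W$ is made by Theorem A, its complement remains a cell.

## 4. Proofs

A horizontal bar closes each proof. "By symmetry" refers to the interchange of $(P,C,K,U)$ with $(Q,C^p,K^*,V)$.

For $D\in C\cap K$, $U\in F\cap K$ and $V\in G\cap K^*$, polarity gives
$$0\le D^TV\le D^TQ,\tag{3}$$
$$Q^TU+P^TV-P^TQ=U^TV-(U-P)^T(V-Q)\ge0 .\tag{4}$$
By (3), $D_F$ is orthogonal to $G\cap K^*$. Equality holds in (4) exactly for orthogonal solutions. Hence these form a convex set, and their components minimize $Q^TU$ on $F\cap K$ and $P^TV$ on $G\cap K^*$.

We use four facts from topology.

(i) Finite unions of closed convex sets are ANRs [5], and so are closed semialgebraic sets, since they can be triangulated. A map from a closed subset of $R^m$ to an ANR extends to a neighborhood.

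(ii) A finite union of closed convex sets is homotopy equivalent to its nerve [6].

(iii) Let $f:Z\to Y_1\cup\dots\cup Y_m$ be continuous, where all $Y_j$ and $f^{-1}(Y_j)$ are finite unions of closed convex sets. If $f$ is a homotopy equivalence over each intersection of the $Y_j$, then it is a homotopy equivalence. This follows by induction from the gluing theorem [7, 7.5.7], since closed ANR pairs are cofibered.

(iv) The union of an increasing sequence of open sets, each homeomorphic to $R^n$, is homeomorphic to $R^n$ (M. Brown [8]).

**LEMMA 1:** *Let $K$ be polyhedral and let $A,B$ be closed convex sets. Each of the maps $(U,V)\mapsto U$ and $(U,V)\mapsto V$ is a homotopy equivalence from $\Gamma\cap(A\times B)$ onto its image.*

PROOF: Let $\Sigma$ be the family of faces $\Phi$ of $K$ which are orthogonal to some $V_\Phi\in B\cap K^*$. It is closed under intersection. If $(U,V)\in\Gamma$, then $V$ is orthogonal to the smallest face containing $U$. So the image of the first map is the union of the convex sets $A\cap\Phi$, $\Phi\in\Sigma$.

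The preimage of $A\cap\Phi$ is the union of the sets $(A\cap\Psi)\times(B\cap K^*\cap\Psi^\perp)$ over the faces $\Psi\subseteq\Phi$. If $A\cap\Phi\ne\emptyset$, this preimage is contracted by moving first $V$ linearly to $V_\Phi$, and then $U$ linearly to a fixed point of $A\cap\Phi$. Now apply (iii). The second map is treated by symmetry. —

PROOF OF THEOREM O: By symmetry we may assume that the points of $D_F$ are stable in $C$. We use the polyhedral separation theorem [9, Theorem 20.2] in the following form:

(5) *If a polyhedral cone $M$ misses $G^I$, there is a vector $b$ with $b^TV\ge0$ on $M$ and $b^TV<0$ on $G^I$.*

Such a vector satisfies $b^TV\le0$ on $G$. Hence $b\in C$ and $b^TQ\le0$.

We first reduce to the case in which $G^I$ meets $K^*$. Choose $D\in D_F^I$. The cone $\hat C=C+RD$ is closed, and $\hat C^p=C^p\cap D^\perp$. Put $\hat F=P+\hat C$ and $\hat G=Q+\hat C^p=G\cap D^\perp$, and let $\hat W$ belong to $(\hat F,\hat G,K)$.

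By (3), $\hat G\cap K^*=G\cap K^*$, so the new triple is feasible and $W\subseteq\hat W$. If $(U,V)\in\hat W$, then $(U+tD,V)\in W$ for large $t$. Thus $W$ and $\hat W$ have the same second components, and they are homotopy equivalent by Lemma 1.

Suppose that $\hat G^I$ misses $K^*$. Then (5) gives $b\in\hat C\cap K$ with $b^TQ\le0$ and $b^TV<0$ on $\hat G^I$. For large $t$ we have $b'=b+tD\in C\cap K$. By (3), $b^TQ=b'^TQ=0$, so $b'\in D_F$. Since $D\in D_F^I$, we have $sD-b'\in D_F$ for large $s$, and therefore $-b\in\hat C$. Hence $b$ is orthogonal to $Q$ and to $\hat C^p$, thus to $\hat G$, a contradiction.

We may now drop the hats and assume that there is a point $V_0\in G^I\cap K^*$. Let $\Phi_1,\dots,\Phi_m$ be the faces of $K$ for which $K^*\cap\Phi_j^\perp$ misses $G^I$. By (5) there are vectors
$$b_j\in C\cap(K+\operatorname{span}\Phi_j),\qquad b_j^TV<0\ \text{ on }G^I .$$
For $U\in K$ consider
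$$\Lambda(U)=\Big\{\lambda\in R^m_\oplus\ \Big|\ U+\sum\lambda_jb_j\in K\Big\}.$$
This polyhedron contains $0$. It is bounded, because its points satisfy $V_0^TU+\sum\lambda_jV_0^Tb_j\ge0$. It varies continuously with $U$ in the Hausdorff metric, by Hoffman's theorem [10]. Hence the unique maximizer $\lambda(U)$ of $\sum\log(1+\lambda_j)$ on $\Lambda(U)$ is continuous in $U$. Put
$$r(U)=U+\sum\lambda_j(U)b_j .$$
Since $b_j\in C$, the map $r$ sends $F\cap K$ into itself.

Let $Y$ be the set of first components of $W$. If $r(U)$ belonged to some $\Phi_j^I$, then $r(U)+\varepsilon b_j$ would lie in $K$ for small $\varepsilon>0$, contrary to maximality. So the smallest face containing $r(U)$ is orthogonal to a point of $G^I\cap K^*$. Thus $r(F\cap K)\subseteq Y$, and $Y$ is nonempty.

If $(U,V)\in W$, then $0\le V^Tr(U)\le V^TU=0$. So the whole segment from $U$ to $r(U)$ lies in $Y$. The identity of $Y$ is therefore homotopic to $r|Y$, which factors through the convex set $F\cap K$. Hence $Y$ is contractible, and so is $W$ by Lemma 1.

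Finally, suppose that $G^I$ meets $K^*$ and $D\in D_F$. Then $D^TV$ is nonpositive on $G$ and vanishes at a point of $G^I$. So it vanishes on $G$, whence $-D\in C$ and $D$ is stable. The case of $F^I$ is symmetric. —

PROOF OF THE COROLLARY: The pairs which witness the admissibility of $J$ form a closed convex set $W_J$, and these sets cover $W$. The sets $W_{J_1},\dots,W_{J_r}$ have a common point if and only if every $J$ between $\bigcap J_i$ and $\bigcup J_i$ is admissible. So their nerve is the union of the simplices spanned by the vertex sets of the faces in our complex. These simplices intersect in the same pattern as the faces do. By (ii), the complex is homotopy equivalent to $W$. —

**LEMMA 2:** *Every nonpolyhedral closed convex cone has a three-dimensional section $C_3$ with the following properties, in suitable coordinates $(x,s,t)$:*

(α) $(0,0,1)\in C_3$.

(β) *$s\le0$ on $C_3$, and $x\ge0$ at the points of $C_3$ with $s=0$.*

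(γ) *If $x\le0$ and $s<0$, then $(x,s,t)\in C_3$ for some $t$.*

PROOF: The cone is the direct sum of a subspace and a cone with a compact base, and this base is not a polytope. By a theorem of Klee [11], some plane section $A$ of the base is not a polygon. Take an accumulation point of the extreme points of $A$ as the origin of that plane, and let $M$ be the conical hull of $A$.

If $M$ were closed, it would be generated by finitely many points of $A$. Then $A$ would coincide with $M$ near the origin, and its extreme points could not accumulate there. So $M$ omits a boundary ray of its closure.

Choose coordinates $(x,s)$ in which this ray is the negative $x$-axis, $s\le0$ on $M$, and $(0,-1)$ is interior to $M$. Then $M$ contains all points with $x\le0$, $s<0$. The section generated by $A$ is the cone $C_3$ over $A\times\{1\}$, and its projection along the $t$-axis is $M$. —

PROOF OF THEOREM A: Take $C_3$ from Lemma 2; in part (b) any $C_0$ may be used. Let $K_0\subset R^l$ be a closed convex cone and $e$ an interior point of $K_0^*$. Put $A=\{u\in K_0\mid e^Tu=1\}$. Let $B\subset K_0^*$ be a nonempty compact convex set with $b^Tu\le1$ for $b\in B$, $u\in A$. In coordinates $U=(u,p,q,s,t)$ define
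$$K=K_0\times R^4_\oplus,\qquad P=(0,-1,1,0,0),\qquad Q=(0,0,-1,0,0),$$
$$C=\{U\mid b^Tu+q\le0\text{ for all }b\in B,\ \ (e^Tu-p,s,t)\in C_3\}.$$

If $U\in F\cap K$, then (β) gives $s=0$ and $e^Tu\ge1+p\ge1$. Also $(u,0,0,0,0)\in F\cap K$ for every $u\in A$.

Let $V=(v,p',q',s',t')\in G\cap K^*$. By (α), $(0,0,0,0,1)\in C$, so $t'=0$. By (γ) and $V-Q\in C^p$,
$$v^Tu+p'p+(q'+1)q+s's\le0$$
whenever $q=-\max_{b\in B}b^Tu$, $p\ge e^Tu$ and $s<0$. Letting $p\to\infty$ gives $p'=0$. Letting $s\to0$ then gives $v^Tu\le(q'+1)\max_{b\in B}b^Tu$ for all $u$. So $b=v/(q'+1)$ lies in $B$. Conversely, $(b,0,0,0,0)\in G\cap K^*$ for every $b\in B$. In particular the triple is feasible.

If $(U,V)\in W$, then $b^Tu=0$ for this $b$. Move $U$ linearly to $(u/e^Tu,0,0,0,0)$, and afterwards $V$ linearly to $(b,0,0,0,0)$. Both motions stay in $W$. They define a deformation retraction of $W$ onto a copy of
$$W_0=\{(u,b)\in A\times B\mid b^Tu=0\}.$$

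For (a), take $K_0=R^k_\oplus$ and $e=(1,\dots,1)$. Let $B$ be the convex hull of the 0–1 vectors whose zero sets are simplices of $\Delta$, the empty simplex included. Then $C$ is derived from $C_0$. A point $u\in A$ is orthogonal to a point of $B$ exactly when its support belongs to $\Delta$. By Lemma 1, $W_0$ is homotopy equivalent to $\Delta$.

For (b), embed $X$ in the unit sphere of $R^{k+1}$. Take $K_0=\{(w,h)\mid |w|\le h\}\subset R^{k+2}$ and $e=(0,1)$. Let $B$ be the convex hull of the points $\frac12(-x,1)$, $x\in X$. Then $W_0$ consists of the pairs $\big((x,1),\frac12(-x,1)\big)$, $x\in X$. —

PROOF OF THEOREM T: We use induction on $n$. Suppose first that there is a nonzero direction of infinity, say $D\in D_F$. We remove it, much as in the proof of Theorem S in [1].

Let $\pi$ be the orthogonal projection onto $D^\perp$. The cones $\pi C$ and $\pi K$ are closed. Within $D^\perp$, the polar of $\pi C$ is $C^p\cap D^\perp$, and the dual of $\pi K$ is $K^*\cap D^\perp$. By (3), the triple $(\pi F,\,G\cap D^\perp,\,\pi K)$ is feasible, and $(U,V)\mapsto(\pi U,V)$ maps $W$ into its set $W'$ of orthogonal pairs. This map has convex fibers. By firmness it has, for large $\kappa$, the continuous section
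$$(U',V)\mapsto\big(U'+\kappa(|U'|+|U'-P|)D,\ V\big).$$
It is therefore a homotopy equivalence.

The new triple inherits the hypothesis. Let $D'$ be a direction of infinity of $\pi F$. For large $t$, the vector $D_1=D'+tD$ lies in $D_F$, and $D_1-D\in C\cap K$. Hence $\pi C+RD'\subseteq C+RD_1$. For $X\in\pi C+RD'$ we thus have $X+\kappa|X|D_1\in C$, where $\kappa$ is the constant of $D_1$. Projecting shows that $D'$ is firm in $\pi C$, and the same argument applies to $\pi K$. A direction of infinity of $G\cap D^\perp$ lies in $D_G\cap D^\perp$, and it remains firm when $C^p$ and $K^*$ are intersected with $D^\perp$. Trivial shape is a homotopy invariant, so the induction hypothesis settles this case.

Suppose now that $D_F=D_G=\{0\}$. By Theorem S, the convex set $S_1$ of orthogonal solutions is nonempty. By (3), the sets
$$\{U\in F\cap K\mid Q^TU\le\alpha\},\qquad\{V\in G\cap K^*\mid P^TV\le\alpha\}\tag{6}$$
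have no nonzero recession directions, so they are compact.

For $z=(U,V)\in W$ and $0\le t\le1$ put
$$P_t=(1-t)U+tP,\qquad Q_t=(1-t)V+tQ .$$
Then $U\in P_t+C\subseteq F$ and $V\in Q_t+C^p\subseteq G$. Let $S(z,t)$ be the set of those orthogonal solutions $(U',V')$ of $(P_t+C,\,Q_t+C^p,\,K)$ which satisfy
$$Q^TU'\le Q^TU,\qquad P^TV'\le P^TV.\tag{7}$$
This is a compact convex subset of $W$. The map $S$ has a closed graph and is locally bounded by (6), so it is upper semicontinuous. Moreover $z\in S(z,0)$ and $S(z,1)=S_1$.

We claim that $S(z,t)\ne\emptyset$ for $t>0$. If $D\in C\cap K$ and $D^TQ_t=0$, then $D^TQ=0$ by (3), so $D=0$. The same holds by symmetry on the other side. Hence Theorem S provides an orthogonal solution $(U',V')$. Since $U'$ minimizes $Q_t^TU'$,
$$t\,Q^TU'\le Q_t^TU'\le Q_t^TU=t\,Q^TU .$$
This and the symmetric inequality give (7).

By (i), it remains to contract $W$ within an arbitrary open neighborhood $N\subseteq R^{2n}$. We use the approximation device of Cellina [12]. For each $\omega\in W\times[0,1]$ choose an open convex set $N_\omega\subseteq N$ and $\delta_\omega>0$ such that $S(\omega')\subseteq N_\omega$ whenever $|\omega'-\omega|<2\delta_\omega$. Take a locally finite partition of unity $(\psi_j)$, with $\psi_j$ supported in the open ball of radius $\delta_{\omega_j}$ about $\omega_j$. Choose $y_j\in S(\omega_j)$ and put $H=\sum\psi_jy_j$.

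Given $\omega$, let $i$ have the largest radius among the indices with $\psi_j(\omega)>0$. Then $N_{\omega_i}$ contains $S(\omega)$ and all the corresponding $y_j$, hence also $H(\omega)$. So $H$ is a homotopy in $N$. Within $N$, the map $H(\cdot,0)$ is linearly homotopic to the inclusion of $W$, and $H(\cdot,1)$ is linearly homotopic to a constant in $S_1$. The statement on semialgebraic cones follows from (i). —

PROOF OF THEOREM R: One construction serves for all three parts. Let $D\in K_0\subseteq R^m$. Let $S\subset[-2,2]\times(K_0+RD)$ be compact, with a nonempty convex section $S_x$ over each $x\in[-2,2]$. Let $K_1$ be the cone generated by the points
$$(x,x^2,1,w),\quad (x,w)\in S,\qquad\text{and}\qquad(0,1,1,w),\quad|w|\le1 .$$
It is closed, since the generators form a compact subset of a hyperplane missing the origin. Write $U=(u;x,y,r,w)$ and $V=(v;\xi,\eta,\rho,\omega)$, and put
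$$K=K_0\times K_1,\qquad P=(0;-1,0,1,0),\qquad Q=(0;2,1,0,0),$$
$$C=\{x\ge0,\ r=0,\ u-w\in R_\oplus D\}.$$
Then $C^p=\{\xi\le0,\ \eta=0,\ \omega=-v,\ v^TD\le0\}$.

Let $V\in K^*$ satisfy $\omega=-v$ and $v^TD\le0$. Then $v^TD=0$, and $v^Tw\ge0$ on $K_0+RD$. The generators of the first kind therefore give
$$\xi x+\eta x^2+\rho\ge0\quad\text{for }|x|\le2.\tag{8}$$

Since $r=0$ only at the apex of $K_1$, we have $D_F=R_\oplus(D,0)$. For a point of $D_G$, the function in (8) is affine and vanishes at $x=-1$. So $\xi=\rho=0$, and the generators of the second kind force $v=0$. Thus $D_G=\{0\}$.

Let $(U,V)\in W$. Then $r=\eta=1$, and (8) gives
$$0=U^TV=\xi x+y+\rho\ge y-x^2 .$$
By the strict convexity of $x^2$, the point $(x,y,1,w)$ is a convex combination of generators of the first kind, all with this same $x$. So $y=x^2$, and $(x,w,u)$ belongs to
$$Y=\{(x,w,u)\mid -1\le x\le2,\ w\in S_x,\ u\in K_0\cap(w+R_\oplus D)\}.$$
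Conversely, every point of $Y$ gives the orthogonal pair $U=(u;x,x^2,1,w)$, $V=(0;-2x,1,x^2,0)$. Hence $W$ is nonempty, and *$Y$ is homeomorphic to a retract of $W$.*

For (c), take $K_0=R$, $D=0$, and for $S$ the closure of the graph of $\sin(1/x)$. Then $Y$ is not path connected.

For (a) and (b), we take for $S$ the graph of a continuous curve $\gamma$. Put $\tau(w)=\min\{\theta\ge0\mid w+\theta D\in K_0\}$. As $D\neq 0$, we may identify
$$Y=\{(x,\theta)\mid-1\le x\le2,\ \theta\ge\tau(\gamma(x))\}.$$

For (b), take
$$K_0=\{(a,b,c,d)\mid a^2\le bc,\ |a|^3\le b^2d,\ b,c,d\ge0\},\qquad D=(0,0,0,1).$$
The cone $K_0+RD=\{a^2\le bc,\ b,c\ge0\}$ is closed, so the hypotheses of Theorem S hold. Let $\gamma(x)=(x,x^2,1,0)$. Then $\tau(\gamma(x))=1/|x|$ for $x\ne0$, while $\tau(\gamma(0))=0$. So $Y$ has three components.

For (a), note that $\tau$ is positively homogeneous. Since $D$ is not firm, there are $w_k\in K_0+RD$ with $|w_k|=1/k$ and $\tau(w_k)>k$, $k=1,2,\dots$. Let $J_k$ be the middle third of $[2^{-k},2^{1-k}]$. Choose a continuous $\beta_k$ on the latter interval, with values in $[0,1]$, equal to $1$ on $J_k$ and to $0$ at the endpoints. Put $\gamma=\beta_kw_k$ on these intervals and $\gamma=0$ elsewhere.

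Let $\psi$ be continuous on $(0,2]$, with $\psi(2)=0$, increasing by $1$ as $x$ decreases through each $J_k$, and locally constant outside the $J_k$. Define $g(x,\theta)=e^{2\pi i\psi(x)}$ for $x>0$, and $g=1$ for $x\le0$. A bounded part of $Y$ lies over only finitely many $J_k$, so $g$ is continuous on $Y$.

If $g$ were homotopic to a constant, it would have a continuous logarithm. On the connected set $Y\cap\{x>0\}$, this logarithm would differ from $2\pi i\psi$ by a constant. But $\psi(2^{-k})=k$, while $(2^{-k},0)\to(0,0)$ in $Y$. So $g$ is essential, and so is its composition with the retraction of $W$. —

PROOF OF THEOREM N: Use $X=U-V$ as a coordinate on $\Gamma$, and put $Y=U+V$. Any two points of $\Gamma$ satisfy $(U-U')^T(V-V')\le0$, that is,
$$|Y-Y'|\le|X-X'| .\tag{9}$$

As $C$ is not a subspace, there are $a_0\in C^p$ and $b_0\in C$ with $a_0^Tb_0=-1$. Let $d$ be the distance from $F\times G$ in $R^{2n}$. For $k=1,2,\dots$ put
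$$h_k(U,V)=a_0^T(U-P)+b_0^T(V-Q)+k\big(\sqrt{1+d^2}-1\big).$$
The affine part is nonpositive on $F\times G$. Hence the open sets $\Omega_k=\{z\in\Gamma\mid h_k(z)>0\}$ increase to $\Gamma\setminus W$.

The gradient $(a,b)$ of $h_k$ is bounded and Lipschitz continuous. The gradient of $d^2$ is an outer normal of $F\times G$, so it lies in $C^p\times C$. Therefore $a\in a_0+C^p$ and $b\in b_0+C$, and this gives $a^Tb\le-1$.

The equation $\dot X=a-b$ defines a complete flow on $\Gamma$. By (9), $|\dot Y|\le|a-b|$ almost everywhere on a trajectory. So, almost everywhere,
$$\dot h_k=\tfrac12(a-b)^T\dot X+\tfrac12(a+b)^T\dot Y\ \ge\ \tfrac12|a-b|\big(|a-b|-|a+b|\big)\ \ge\ \tfrac14\big(|a-b|^2-|a+b|^2\big)=-a^Tb\ \ge\ 1 .$$
Thus $h_k$ maps each trajectory homeomorphically onto $R$. Move each $z\in\Gamma$ along its trajectory to the level $e^{h_k(z)}$. This is a homeomorphism of $\Gamma$ onto $\Omega_k$. By (iv), $\Gamma\setminus W$ is homeomorphic to $R^n$.

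In the sphere $\Gamma\cup\{\infty\}$, the compact set $W\cup\{\infty\}$ has an acyclic complement. By Alexander duality it is connected. A bounded component of $W$ would lie in a compact, relatively open subset of $W$, and this would disconnect $W\cup\{\infty\}$. —

## 5. Complementarity and Efficiency

For polyhedral $C$ and $K=R^n_\oplus$, the set $W$ is the solution set of an extended linear complementarity problem in the sense of Mangasarian and Pang [13]. Their copositivity condition holds, and gives existence. Connectedness theorems for complementarity problems, such as those of Jones and Gowda [14] and of Yadav and Palpandi [15], start from a bounded component of the solution set. By Theorem N there is no such component here, unless $C$ is a subspace. Theorem O gives contractibility in this unbounded situation, and it covers nonpolyhedral $C$.

The first components of $W$ are the points of $F$ at which some linear form $V\in G$ attains its minimum over $K$. Related sets occur in vector optimization. Peleg [16] and Luc [17] proved contractibility theorems for the efficient points of closed convex sets, and the map $r$ in the proof of Theorem O adapts their idea of pushing a point to an efficient one. Here the weights range over a translated cone, and the resulting set is cut by $F$. Theorem A shows that contractibility can then fail in every possible way.

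Shapiro and Nemirovski [18] showed that every nonpolyhedral cone admits a duality gap, if one of the two programs is allowed to be infeasible. Theorem A(a) is a counterpart for feasible triples, with a prescribed homotopy type in place of a gap.

Finally, the proof of Theorem N uses only that $Y$ is defined for all $X\in R^n$ and satisfies (9). By Minty's theorem [19], this remains true when $\Gamma$ is replaced by $\{(U,V)\mid -V\in M(U)\}$, for any maximal monotone operator $M$ on $R^n$. Take $P=Q=0$, and let $C$ be any closed convex cone other than a subspace. It follows that the feasible set
$$\{(U,Z)\mid Z\in M(U),\ U\in C,\ Z\in C^*\}$$
of the monotone complementarity problem has an open $n$-cell as its complement in the graph of $M$. No constraint qualification is required.
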